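# Smoothness Through the Belt: Sufficient Dimension Reduction without a Regular Reduced Generator

Claude

*Autonomous unpublished manuscript*

## Abstract

Belted generative models pass the covariates through a low-dimensional sufficient predictor before sampling the response. Their proven advantage rests on the assumption that the reduced model is as smooth as the original one, which sufficiency does not imply. We determine what remains without this assumption. Exact factorization can fail completely: a conditional law on $p$ covariates can have a smooth generator and a smooth three-dimensional sufficient predictor, while every continuous belted generator needs width $p$. Smoothness nevertheless passes through the belt in an approximate sense, and we find the resulting minimax exponent for every combination of smoothness of the law, the belt and the link. For an arbitrarily smooth belt of width $d$, any Hölder continuity of the link gives the $d$-dimensional rate at the full smoothness of the law. For a belt of finite smoothness there is an additional cost, which vanishes for $d=1$ and which we compute exactly for $d\ge2$. The rate can be polynomially faster than both the unstructured and the compositional minimax rates.

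*Keywords:* Composite Functions; Energy Score; Minimax Rate; Semialgebraic Parametrization; Sufficient Dimension Reduction.

## 1 Introduction

Distributional regression estimates the whole law of a response $Y$ given covariates $X\in[0,1]^p$. Engression (Shen and Meinshausen, 2025) does so by fitting a generator $g(X,\eta)$, driven by noise $\eta$, under the energy score. Without structural assumptions, its guarantees deteriorate with $p$ (Huang et al., 2026). This is unavoidable, since estimation under the energy score has the same minimax rates as mean regression (Pic et al., 2023; Kunkel et al., 2026).

Sufficient dimension reduction (SDR; Li, 1991; Lee et al., 2013) supplies a natural structural assumption: $Y$ is independent of $X$ given a $d$-dimensional predictor $s^*(X)$. Tang and Li (2026) and Xu et al. (2025) build such a predictor into a neural network. Tan, Li and Xue (2026) do this for Engression, using generators of the form $h(s(X),\eta)$, where $s$ is called the *belt*. They show that SDR is equivalent to the existence of a measurable factorization of this form, and they obtain a faster upper bound for the belted estimator than for the unbelted one.

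There is a gap between these two results. The equivalence produces a measurable $h$. The comparison of rates needs a Hölder $h$, and it assumes that $g$ is no smoother than the rougher of $s^*$ and $h$. But compression destroys smoothness. Already an even function of class $C^{2k}$ is in general only a $C^k$ function of $x^2$ (Whitney, 1943). Rates for composite functions (Juditsky et al., 2009; Schmidt-Hieber, 2020; Chai et al., 2026; Chen et al., 2026) use only the smoothness of the factors. When the outer factor is rough, they can be slower than the rate obtained by ignoring the sufficient predictor. This raises the following question.

*If the conditional law is smooth and has a smooth sufficient predictor, how much of its smoothness survives compression, and how much is the predictor worth?*

We answer it as follows.

- **Continuous factorization can fail completely.** Theorem 1 gives a law with a $C^\infty$ generator and a $C^\infty$ three-dimensional sufficient predictor for which no continuous belt of width less than $p$ admits a continuous reduced generator.

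- **Smoothness passes through the belt approximately.** Theorem 2 reconstructs the conditional law at every covariate value from the laws at a small set of anchor points, with weights that depend only on the belt. The belt may have arbitrary critical points, and no rank condition is imposed.

- **The exact minimax exponent.** Theorem 3 determines the rate for all smoothness indices of the law, the belt and the link. It shows precisely when SDR helps, and it separates $d=1$ from $d\ge2$.

- **Belted generation without a regular reduced generator.** For arbitrarily smooth belts, Theorem 4 obtains the exponent of Tan et al. (2026) with the smoothness of the unbelted generator in place of that of $h$. No continuous $h$ needs to exist.

Section 2 fixes notation. Section 3 studies factorization and defines the estimator. Section 4 gives the rates and compares them with earlier work, and Section 5 concludes. All proofs are in the Supplementary Materials, which follow the references.

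## 2 Preliminaries

Throughout, $X\in\Omega=[0,1]^p$, the response $Y$ lies in the closed unit ball of $\mathbb R^r$, and $1\le d<p$. We write $P_x$ for the law of $Y$ given $X=x$.

**The energy embedding.** There are a separable Hilbert space $\mathbb H$ and a map $\Phi:\mathbb R^r\to\mathbb H$ with $\Phi(0)=0$ and $\|\Phi(y)-\Phi(y')\|^2=\|y-y'\|$. The mean $\mu_P=\int\Phi\,dP$ determines $P$ (Sejdinovic et al., 2013). The energy score and the energy distance satisfy
$$
\mathrm{ES}(P,y)=\|\mu_P-\Phi(y)\|^2,\qquad \tfrac12D_e^2(P,Q)=\|\mu_P-\mu_Q\|^2\le W_1(P,Q), \tag{1}
$$
where the bound by the Wasserstein distance follows from Jensen's inequality. We call $F(x)=\mu_{P_x}$ the *law map*. An estimate with law map $\hat F$ has excess energy risk
$$
\mathcal E(\hat F)=\int\|\hat F-F\|^2\,dP_X .
$$

**Belts, links and generators.** A *belt* of width $d$ is a map $s:\Omega\to[0,1]^d$. It is sufficient exactly when $F=H\circ s$ almost surely for some measurable *link* $H$. Let $\eta$ be uniform on $[0,1]^q$. A *generator* is a map $g$ with $g(x,\eta)\sim P_x$. A *reduced generator* for $s$ is a map $h$ with $h(s(x),\eta)\sim P_x$.

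**Hölder classes.** Fix $B\ge1$, and let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. A map from a unit cube to a Hilbert space belongs to $\mathcal H^\beta$ if its partial derivatives of order at most $\lfloor\beta\rfloor$ are bounded by $B$, and those of order $\lfloor\beta\rfloor$ are $(\beta-\lfloor\beta\rfloor)$-Hölder with constant $B$.

Unless stated otherwise, the constants $c,C>0$ depend only on $p,d,B$, the smoothness indices, and an arbitrarily small exponent $\zeta>0$.

## 3 Methodology

We first show that exact factorization cannot be relied on. We then give an approximate factorization and build an estimator from it.

### 3.1 Continuous SDR Factorization

Proposition 1 of Tan et al. (2026) gives every sufficient belt a measurable reduced generator. There is no continuous analogue, even if one may change the belt and widen it.

**Theorem 1 (No continuous compression).** *For every $p\ge4$ there is a conditional law on $\Omega$, with $r=2(p-1)$, that has the following properties.*

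*(i) It has a $C^\infty$ generator.*

*(ii) It has a $C^\infty$ belt $s^*$ of width $3$ with $W_1(P_x,P_{x'})\le C\|s^*(x)-s^*(x')\|$. In particular, $s^*$ is sufficient.*

*(iii) Let $s:\Omega\to\mathbb R^w$ be continuous, and let $h$ be measurable and continuous in its first argument, with any noise dimension. If $h(s(x),\eta)\sim P_x$ for Lebesgue-almost every $x$, then $w\ge p$.*

In the example, $p-1$ covariates are angles and the last covariate selects one of them. The response reports the selected angle and randomizes the others. The law depends on one angle at a time, but a continuous sampler must keep track of all of them.

**Remark 1 (Comparison with earlier obstructions).** The representation of a family of laws by random continuous maps was studied by Blumenthal and Corson (1970) and Jost et al. (2015), and it is known to require conditions on the supports. Dym et al. (2024) give related obstructions to choosing orbit representatives continuously. In Theorem 1 a smooth representation exists, and the obstruction applies to every compression of it. The laws in the example are singular.

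### 3.2 Anchored Factorization

Theorem 1 suggests placing regularity conditions on the law, which is identifiable, instead of on a reduced generator.

**Assumption 1.** $F\in\mathcal H^\beta$.

**Assumption 2.** $F=H\circ s^*$ for a belt $s^*\in\mathcal H^{\beta_s}$ of width $d$ and a link $H\in\mathcal H^{\beta_h}$.

Assumption 1 is the usual condition for unstructured estimation. It holds for some $B$ if, for example, the conditional density is $\beta$-Hölder in $x$, uniformly in $y$. The indices $\beta,\beta_s,\beta_h>0$ are arbitrary. The case of interest is $\beta_h<\beta$, where compression loses smoothness.

**Example 1.** Let $Y$ be Bernoulli with success probability $1/2+c\|x\|^3$. Then $\beta=3$. The belt $\|x\|^2/p$ is a polynomial, but its link is only $3/2$-Hölder. The belt $\|x\|/\sqrt p$ has a polynomial link, but is itself only Lipschitz. $\square$

Put $a=\beta_h\wedge1$. When $\beta<a\beta_s$, define
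$$
\gamma_s=\frac{p}{a\beta_s},\qquad
\gamma_h=
\begin{cases}
\dfrac d{\beta_h}, & \beta_h\ge\beta,\\[3mm]
\dfrac1\beta, & \beta_h<\beta,\ d=1,\\[3mm]
\dfrac d\beta+\Big(\dfrac1{\beta_h}-\dfrac1\beta\Big)\Big(d\wedge\dfrac{p-d}{\beta_s-1}\Big), & \beta_h<\beta,\ d\ge2.
\end{cases}
\tag{2}
$$
Note that $\beta_h<\beta<a\beta_s$ implies $\beta_s>1\vee\beta$.

**Theorem 2 (Anchored factorization).** *Suppose $\beta<a\beta_s$, and let $\zeta>0$. For every belt $s\in\mathcal H^{\beta_s}$ and every $\epsilon\in(0,1)$ there are anchors $x_1,\dots,x_N\in\Omega$, with*
$$
N\le C\epsilon^{-\gamma_h-\zeta},
$$
*and finitely-valued Borel functions $c_1,\dots,c_N:[0,1]^d\to\mathbb R$ with the following property. Whenever $F\in\mathcal H^\beta$ and $\|F-H\circ s\|_\infty\le\epsilon$ for some $H\in\mathcal H^{\beta_h}$,*
$$
\sup_{x\in\Omega}\Big\|F(x)-\sum_{j=1}^Nc_j(s(x))\,F(x_j)\Big\|\le C\epsilon .
$$

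The anchors and weights do not depend on $F$ or $H$. The constant does not depend on $s$, which is what allows the belt to be unknown.

### 3.3 Empirical Estimator

Split an i.i.d. sample of size $n$ into a training part of size $n_1=\lceil n/2\rceil$ and a validation part. Let $\mathcal S$ be a minimal $c\epsilon^{1/a}$-net, in the supremum norm, of the belts in $\mathcal H^{\beta_s}$. For $s\in\mathcal S$, let $V_s$ be the span of the functions $c_j\circ s$ from Theorem 2.

Given a query point $x$, put $X_0=x$. Let $\Pi$ be the orthogonal projector of $\mathbb R^{n_1+1}$ onto $\{(v(X_i))_{i=0}^{n_1}:v\in V_s\}$, and set
$$
\tilde F_s(x)=\sum_{j=1}^{n_1}\Pi_{0j}\Phi(Y_j). \tag{3}
$$
This is least squares with the query point added to the design, in the spirit of Forster and Warmuth (2002). Let $\hat F_s(x)$ be the projection of $\tilde F_s(x)$ onto the compact convex set of embeddings of laws on the unit ball.

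Finally, choose $\hat s\in\mathcal S$ to minimize the validation energy score of $\hat F_s$. The estimate $\hat F_{\hat s}$ takes finitely many values and depends on $x$ only through $\hat s(x)$. It is therefore the law map of a belted generator $\hat h(\hat s(x),\eta)$ of width $d$.

## 4 Theoretical Properties

### 4.1 Minimax Convergence Rates

Let $\mathcal R_n=\inf_{\hat F}\sup\mathbb E\,\mathcal E(\hat F)$. The infimum is over all estimators. The supremum is over all $P_X$ and all conditional laws satisfying Assumptions 1 and 2.

**Theorem 3 (Minimax rate).** *For all $\beta,\beta_s,\beta_h>0$,*
$$
\mathcal R_n=n^{-2/(2+\gamma)+o(1)},\qquad
\gamma=\begin{cases}p/\beta,&\beta\ge a\beta_s,\\ \gamma_s\vee\gamma_h,&\beta<a\beta_s.\end{cases}
$$
*In the second case, for each $\zeta>0$, the estimator of Section 3.3 with $\epsilon=n^{-1/(2+\gamma+\zeta)}$ has risk at most $Cn^{-2/(2+\gamma+\zeta)}$. The constant does not depend on $P_X$ or $r$. The lower bound holds already for uniform $X$ and binary $Y$.*

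The same proof applies to mean regression with a bounded response, on taking $\mathbb H=\mathbb R$ and $\Phi(y)=y$.

**Remark 2 (Origin of the exponent).** The last line of (2) can be read informally through three scales:
$$
\delta=\epsilon^{1/\beta},\qquad \tau=\epsilon^{1/\beta_h},\qquad \rho=(\tau/\delta)^{1/(\beta_s-1)}. \tag{4}
$$
At accuracy $\epsilon$, the law is resolved at scale $\delta$ and the link at scale $\tau$. The smoothness of the law stops constraining the link where the slope of the belt falls to $\tau/\delta$. A $\beta_s$-smooth belt can have this slope on many cells of side $\rho$, and can send those cells to disjoint regions. Each cell then carries its own $d$-dimensional problem, for a total of $\rho^{-p}(\rho/\delta)^d$ parameters.

For $d=1$ this construction fails, because the belt must cross the intermediate regions at high speed. For $d\ge2$ it can pass between them.

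### 4.2 Comparison of Convergence Rates

Assumption 1 alone gives the exponent $\gamma_{\rm un}=p/\beta$ (Stone, 1982). Assumption 2 alone gives the compositional exponent $\gamma_{\rm co}=\{p/(a\beta_s)\}\vee(d/\beta_h)$ (Schmidt-Hieber, 2020). A smaller exponent means a faster rate.

**Corollary 1.** *(i) A sufficient predictor improves the minimax exponent, that is $\gamma<\gamma_{\rm un}$, if and only if $\beta<(\beta_h\wedge1)\beta_s$.*

*(ii) For every $\beta_h\in(0,\beta]$, we have $\gamma\to d/\beta$ as $\beta_s\to\infty$.*

*(iii) If $d\ge2$, $\beta_h\le1$, $\beta_h<\beta<\beta_h\beta_s$ and $\beta_s>p/d$, then*
$$
\gamma_s\vee\frac d\beta\;<\;\gamma\;<\;\gamma_{\rm un}\wedge\gamma_{\rm co}.
$$

By (ii), a very smooth belt gives a rate arbitrarily close to $n^{-2\beta/(2\beta+d)}$, however small the Hölder index of the link. By (i), some modulus of continuity is necessary: for fixed $\beta_s$, sufficiency with a merely measurable link does not improve the exponent. Part (iii) shows that the two assumptions together can give more than either one alone.

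**Example 2.** Take $p=20$, $d=2$, $\beta=4$, $\beta_s=19$ and $\beta_h=1$.

| Information used | Minimax rate |
|---|---|
| Assumption 1 alone | $n^{-2/7}$ |
| Assumption 2 alone | $n^{-1/2}$ |
| Both assumptions | $n^{-8/13+o(1)}$ |

If the link were as smooth as the law, the rate would be $n^{-19/29}$. $\square$

**Remark 3 (Comparison with compositional rates).** When $\beta_h\ge\beta$, Theorem 3 gives the better of the two classical exponents, and we include this case for completeness. The new regime is $\beta_h<\beta<a\beta_s$. The composite function theorems of Glaeser (1963) and Bierstone et al. (1996) also infer regularity of $H$ from that of $H\circ s$. They concern a fixed analytic map, and at finite smoothness they lose derivatives. Theorem 2 is uniform over a Hölder ball of belts, and it controls approximation instead of derivatives.

**Remark 4 (Comparison with Tan et al., 2026).** The analogue of their Assumption 9 for law maps is $\beta=\beta_s\wedge\beta_h$, which excludes the new regime. If it holds and $\beta_s\le\beta_h$, Corollary 1(i) shows that the belt does not improve the minimax exponent. This does not contradict their Theorem 2, which compares two upper bounds for classes of generators.

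### 4.3 Convergence Rates under a Smooth Unbelted Generator

Smoothness of the law map and smoothness of a generator are different conditions. The geometric argument behind Theorem 2 also applies to the latter.

**Theorem 4.** *Fix $\beta_g>0$, $a\in(0,1]$ and $\zeta>0$, and let $\beta_s$ be sufficiently large. For each $n$ there is a finite class of belted generators of width $d$ whose empirical energy-score minimizer satisfies*
$$
\mathbb E\,\mathcal E(\hat F)\le Cn^{-\beta_g/(\beta_g+d+q)+\zeta}
$$
*for every law that has a generator $g^*\in\mathcal H^{\beta_g}$ on $[0,1]^{p+q}$ and a belt $s^*\in\mathcal H^{\beta_s}$ with*
$$
\|F(x)-F(x')\|\le B\|s^*(x)-s^*(x')\|^a . \tag{5}
$$
*Here $C$ may also depend on $q$ and $r$.*

For arbitrarily smooth belts and a large simulation budget, Theorem 1 of Tan et al. (2026) gives the same exponent with the smoothness of the reduced generator in place of $\beta_g$. Their conditions imply ours for a suitable $B$, with $a=1/2$ by (1), and with $\beta_g$ at least as large as that smoothness. Theorem 4 also covers the law in our Theorem 1, for which their conditions fail at every width below $p$.

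## 5 Conclusion

A smooth conditional law with a smooth sufficient predictor need not have any continuous compressed generator. The statistical benefit of compression does not depend on having one. For smooth law maps, that benefit is given exactly by the exponent in Theorem 3.

Three limitations remain. The upper and lower bounds agree up to a factor $n^{o(1)}$. Theorem 4 is an upper bound only. Finally, our estimators search over nets of belts and use the exact energy score, and we do not show that a trained neural network attains these rates.

# Supplementary Materials

## S.1 Proof of Theorem 1

**Construction.** Let $k=p-1$, and let $\mathbb T^k\subset\mathbb C^k$ be the product of $k$ unit circles. By iterated revolution, $\mathbb T^k$ embeds as a smooth separating hypersurface in $(0,1)^p$. Give a closed collar of this hypersurface coordinates $(\theta,t)\in\mathbb T^k\times[-3,k+3]$.

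Choose smooth functions $\chi,\tilde\chi,\kappa:\mathbb R\to[0,1]$ such that

- $\chi(0)=1$, and $\chi$ is supported in $(-1/4,1/4)$;
- $\tilde\chi=1$ on $[-1/4,1/4]$, and $\tilde\chi$ is supported in $(-1/2,1/2)$;
- $\kappa=1$ on $[0,k]$, and $\kappa$ is supported in $(-1,k+1)$.

For $e\in[0,1]^k$, define
$$
g_j(x,e)=k^{-1/2}\kappa(t)\,\theta_j\exp\{2\pi i(1-\chi(t-j))e_j\},\qquad j=1,\dots,k,
$$
and set $g=0$ outside the collar. Let $P_x$ be the law of $g(x,\eta)$. This proves (i).

Let $\varsigma$ be smooth and nondecreasing, equal to $t$ on $[-1,k+1]$, and constant near each end of the collar. Put
$$
s^*(x)=\Big(\varsigma(t),\ \sum_{j=1}^k\tilde\chi(t-j)\theta_j\Big)\in\mathbb R\times\mathbb C .
$$
Extend $s^*$ by constants to the two sides of the collar. An affine rescaling, which we suppress, places its values in $[0,1]^3$.

**Proof of (ii).** For $|z|=1$, let $Q(t,z)$ be the law generated at $\theta=(z,\dots,z)$. It is Lipschitz in $(t,z)$ for $W_1$.

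If $\chi(t-j)=0$, the law of $g_j$ does not depend on $\theta_j$. Hence, if $|t-j|\le1/4$ for some $j\in\{1,\dots,k\}$, then $P_x=Q(t,\theta_j)=Q(s^*(x))$. For every other $x$, we have $P_x=Q(s_1^*(x),z)$ for all $z$. In comparing two points, we may therefore choose $z$ at a point of the second kind to match the other point. This gives (ii).

**Proof of (iii).** The set $G=\{(x,g(x,e)):x\in\Omega,\ e\in[0,1]^k\}$ is compact. By Fubini's theorem there is a noise value $e_0$ such that $(x,h(s(x),e_0))\in G$ for almost every $x$. By continuity this holds for every $x$.

For $t\in[0,k]$, the map
$$
\Psi_t(\theta)=\sqrt k\,h(s(\theta,t),e_0)
$$
therefore sends $\mathbb T^k$ to itself. At $t=j$, its $j$th coordinate equals $\theta_j$. So the $j$th coordinate of $\Psi_0$ is homotopic to $\theta\mapsto\theta_j$ for each $j$, and $\Psi_0$ is homotopic to the identity.

Suppose $w\le k$. Then $\Psi_0$ factors through the compact set $Z=s(\mathbb T^k\times\{0\})\subset\mathbb R^k$. By Tietze extension and normalization of the coordinates, the map $Z\to\mathbb T^k$ extends to an open set $O\subset\mathbb R^k$. The $k$th homology group of $O$ vanishes, so $\Psi_0$ has degree zero. This is a contradiction. $\square$

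## S.2 Auxiliary Results

We use three published results.

**(A) Uniform Yomdin–Gromov parametrization** (Pila and Wilkie, 2006, Corollary 5.2). Let $(\Gamma_y)$ be a semialgebraic family of nonempty sets of dimension at most $p$, contained in a fixed bounded box, and let $m\ge1$. There are $J,C<\infty$ and maps $\phi_{j,y}:(0,1)^p\to\Gamma_y$, $j\le J$, whose images cover $\Gamma_y$. These maps are semialgebraic jointly in $(y,u)$, and of class $C^m$ in $u$ with all derivatives up to order $m$ bounded by $C$. This form follows from the cited one by rescaling the box and adding dummy variables.

**(B) Sign patterns** (Pollack and Roy, 1993). Any $M$ polynomials of bounded degree on $\mathbb R^d$ realize $O(M^d)$ patterns of signs in $\{-,0,+\}$.

**(C) Entropy** (Kolmogorov and Tikhomirov, 1959). The belts in $\mathcal H^{\beta_s}$ have a $t$-net, in the supremum norm, of log-cardinality at most $Ct^{-p/\beta_s}$.

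The next lemma is the classical maximal-determinant argument; see Awerbuch and Kleinberg (2008).

**Lemma S.1.** *Let $E\subset\mathbb R^m$ be bounded and nonempty, and let $k\ge0$. There are nodes $y_1,\dots,y_l\in E$, with $1\le l\le\binom{m+k}k$, such that each $y\in E$ has weights $|c_i|\le2$ satisfying $Q(y)=\sum_ic_iQ(y_i)$ for all polynomials $Q$ of degree at most $k$. The coefficients of $Q$ may be vectors.*

*Proof.* Let $\mathbf m(y)$ be the vector of monomials of degree at most $k$, and let $l$ be the dimension of the span of $\mathbf m(E)$. Choose nodes for which $|\det(\mathbf m(y_1),\dots,\mathbf m(y_l))|$, computed in this span, is at least half its supremum. Cramer's rule gives $\mathbf m(y)=\sum_ic_i\mathbf m(y_i)$ with $|c_i|\le2$. $\square$

## S.3 Proof of Theorem 2

The main step concerns the belt alone. Its starting point, replacing a smooth map by polynomials on small cubes, follows Yomdin (1983).

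**Proposition S.1.** *Let $\beta_s>1$, $\zeta>0$ and an integer $k_h\ge0$ be fixed. Let $s\in\mathcal H^{\beta_s}$ be a belt, and let $0<\delta^{\beta_s}\le\tau\le\delta<1$. There is a set of at most*
$$
C\delta^{-d-\zeta}(\delta/\tau)^{(p-d)/(\beta_s-1)}
$$
*centres in $\Omega$ with the following property. For each $x\in\Omega$ there are points $x_1',\dots,x_l'\in\Omega$ with $1\le l\le C$, weights $|c_i|\le2$, and vectors $v_0,\dots,v_l\in\mathbb R^d$ such that*

*(a) each $x_i'$ is within $C\delta$ of a centre, and $\|s(x_i')-s(x)\|\le C\tau$;*

*(b) $\|v_0-s(x)\|\le C\delta^{\beta_s}$, and $\|v_i-s(x_i')\|\le C\delta^{\beta_s}$ for $i\ge1$;*

*(c) $Q(v_0)=\sum_{i=1}^lc_iQ(v_i)$ for every polynomial $Q$ of degree at most $k_h$.*

*Proof.* Put $k=\lfloor\beta_s\rfloor\ge1$, $\rho=(\tau/\delta)^{1/(\beta_s-1)}$ and $\nu=\delta/\rho$. Then $\delta\le\rho\le1$, $\delta\le\nu\le1$ and $\rho^{\beta_s}\nu=\tau$. Fix an integer $m\ge p\beta_s/\zeta$, and put $b=\delta^{\beta_s/m}$. Then $b^{-p}\le\delta^{-\zeta}$ and $b^m=\delta^{\beta_s}\le\nu$.

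*Step 1: rescaling.* Cover $\Omega$ by $C\rho^{-p}$ cubes of side $\rho$ contained in $\Omega$. It suffices to find $Cb^{-p}\nu^{-d}$ centres in each cube, since $\rho^{-p}\nu^{-d}=\delta^{-d}\rho^{-(p-d)}$.

Fix a cube and write its points as $x=x_0+\rho\xi$, with $\xi\in[0,1]^p$. Taylor expansion at $x_0$ gives
$$
s(x)=\rho^{\beta_s}z(\xi),\qquad z(\xi)=A(\xi)+R(\xi).
$$
Here $A$ is a polynomial map of degree at most $k$, whose coefficients may be very large. The remainder $R$ has $\beta_s$-Hölder norm at most a constant $C_0$. In particular, $R$ is bounded and Lipschitz.

*Step 2: parametrizing the fibres.* Replace the remainder by a free variable, and set
$$
\Gamma_z=\{(\xi,w)\in[0,1]^p\times[-C_0,C_0]^d:\ A(\xi)+w=z\}.
$$
The nonempty sets $\Gamma_z$ form a semialgebraic family with parameter $(A,z)$, and they have dimension at most $p$. Let $\phi_{j,z}$, $j\le J$, be the maps given by (A). Neither $J$ nor the derivative bounds depend on $A$.

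Partition $(0,1)^p$ into $Cb^{-p}$ boxes $U$ of side at most $b$. Fix $j$ and $U$, and drop them from the notation. On $U$, the map $\phi_z$ is within $Cb^m$ of a polynomial map $\pi_z$ of degree less than $m$. Write $\pi_z=(\pi_z^{1},\pi_z^{2})$ for its $\xi$- and $w$-components.

*Step 3: counting the fibres.* Let $u_1,u_2,\dots$ be the boundedly many nodes of Lemma S.1 for $U$ and degree $m-1$. Call $z$ and $z'$ equivalent if, at every node $u_i$, the points $\phi_z(u_i)$ and $\phi_{z'}(u_i)$ lie in the same half-open cube of the grid $\nu\mathbb Z^{p+d}$.

The class of $z$ is determined by $C/\nu$ conditions of the form "a given coordinate of $\phi_z(u)$ is at most $t$". Each is a section of one of finitely many fixed semialgebraic sets in the variables $(A,z,u,t)$. It is therefore decided by the signs of boundedly many polynomials in $z$ of bounded degree. By (B), there are at most $C\nu^{-d}$ classes.

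If $z$ and $z'$ are equivalent, then $\pi_z-\pi_{z'}$ is $O(\nu+b^m)=O(\nu)$ at the nodes. By Lemma S.1 it is $O(\nu)$ on all of $U$. Hence
$$
\sup_{u\in U}\|\phi_z(u)-\phi_{z'}(u)\|\le C\nu. \tag{S.1}
$$

*Step 4: choosing the centres.* For each $\xi$, the point $(\xi,R(\xi))$ lies in $\Gamma_{z(\xi)}$. Choose $j$, $U$ and $u(\xi)\in U$ such that
$$
(\xi,R(\xi))=\phi_{j,z(\xi)}(u(\xi)).
$$
Group the points $\xi$ according to $j$, $U$ and the class of $z(\xi)$. There are at most $Cb^{-p}\nu^{-d}$ groups.

Let $T_\xi$ be the Taylor polynomial of $R$ at $\xi$ of degree $k$, identified with its bounded vector of monomial coefficients. Put $\Theta(\xi)=(u(\xi),T_\xi)$. In each group, apply Lemma S.1 to the set of values of $\Theta$, with degree $k_hkm$. This selects points $\xi_1,\dots,\xi_l$ of the group, with $l\le C$. The centres are the points $x_0+\rho\xi_i$.

*Step 5: verification.* Fix $\xi$, write $z=z(\xi)$, and let $\xi_1,\dots,\xi_l$ be the selected points of its group. Define
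$$
(\xi_i',w_i')=\phi_z(u(\xi_i))\in\Gamma_z,\qquad x_i'=x_0+\rho\xi_i'.
$$
By (S.1), $(\xi_i',w_i')$ is within $C\nu$ of $(\xi_i,R(\xi_i))$. Thus $x_i'$ is within $C\delta$ of a centre. Since $A(\xi_i')+w_i'=z$,
$$
s(x_i')=\rho^{\beta_s}\{z+R(\xi_i')-w_i'\}. \tag{S.2}
$$
As $R$ is Lipschitz, $\|R(\xi_i')-w_i'\|\le C\nu$. This proves (a).

For this fixed $z$, consider the map
$$
v(u,T)=\rho^{\beta_s}\{z+T(\pi_z^1(u))-\pi_z^2(u)\}.
$$
It is a polynomial in $(u,T)$ of degree at most $km$. Put $v_0=v(\Theta(\xi))$ and $v_i=v(\Theta(\xi_i))$. Let $c_i$ be the weights of Lemma S.1 for $\Theta(\xi)$. Applying that lemma to $Q\circ v$ proves (c).

Replacing $\pi_z$ by $\phi_z$ changes each $v_i$ by at most $Cb^m=C\delta^{\beta_s}$. After this replacement $v_0$ equals $s(x)$, because $T_\xi(\xi)=R(\xi)$. For $i\ge1$, by (S.2), the distance of the replaced $v_i$ from $s(x_i')$ is
$$
\rho^{\beta_s}\|T_{\xi_i}(\xi_i')-R(\xi_i')\|\le C\rho^{\beta_s}\nu^{\beta_s}=C\delta^{\beta_s}.
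$$
This proves (b). $\square$

**Proof of Theorem 2.** Let $\delta=\epsilon^{1/\beta}$ and $\tau=\epsilon^{1/\beta_h}$. Call a set $E\subset\Omega$ *determining* if each $x\in\Omega$ has finitely many points $x_i\in E$ and weights with $\sum_i|c_i|\le C$ such that
$$
\Big\|F(x)-\sum_ic_iF(x_i)\Big\|\le C\epsilon
$$
for every pair $(F,H)$ allowed in the theorem. We first find a small finite determining set.

*Using the link alone.* Partition $[0,1]^d$ into $C\tau^{-d}$ cubes $D$ of side at most $\tau$. On each, $H$ is within $C\epsilon$ of a polynomial of degree at most $\lfloor\beta_h\rfloor$. Apply Lemma S.1 to each nonempty set $s(\Omega)\cap D$, and take one preimage of each node. This gives a determining set of size $C\epsilon^{-d/\beta_h}$. It settles the first case of (2), and also the third case when the minimum there equals $d$.

*Using the smoothness of the law.* Suppose the $C\delta$-neighbourhood in $\Omega$ of $N'$ centres is determining. On each of its $N'$ balls, $F$ is within $C\epsilon$ of a polynomial of degree at most $\lfloor\beta\rfloor$. Lemma S.1 then gives a determining set of size $CN'$.

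If $d=1$, the segment joining a minimizer and a maximizer of $s$ meets every nonempty level set of $s$. On a level set, $F$ varies by at most $2\epsilon$. The segment is therefore determining, and $N'=C/\delta$ suffices. This settles the second case.

In the remaining case $\beta_h<\beta<a\beta_s$, so $\delta^{\beta_s}\le\tau\le\delta$ and $\delta^{\beta_s}\le\epsilon$. Apply Proposition S.1 with $k_h=\lfloor\beta_h\rfloor$ and with $\beta\zeta$ in place of $\zeta$. Given $x$, let $Q$ be the Taylor polynomial of $H$ at $s(x)$. Its coefficients are bounded, so (a)–(c) give
$$
\Big\|H(s(x))-\sum_ic_iH(s(x_i'))\Big\|\le C(\tau^{\beta_h}+\delta^{\beta_s})\le C\epsilon .
$$
The same bound holds with $F$ in place of $H\circ s$. The neighbourhood of the centres is thus determining, and $N'\le C\epsilon^{-\gamma_h-\zeta}$.

*Making the weights depend only on the belt.* Partition $s(\Omega)$ into finitely many Borel sets of diameter at most $\epsilon^{1/a}$. For each of them choose a point $\bar x$ with $s(\bar x)$ in that set, and use the weights of $\bar x$ throughout the set. Set the weights to zero off $s(\Omega)$. Since $H$ is $a$-Hölder, $\|F(x)-F(\bar x)\|\le C\epsilon$ whenever $s(x)$ lies in the same set. $\square$

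## S.4 Proof of the Upper Bound in Theorem 3

**Lemma S.2.** *Let $V$ be a space of measurable real functions of dimension at most $N$. Suppose $F$ is uniformly within $\Delta$ of a linear combination of elements of $V$ with coefficients in $\mathbb H$. Then the estimator (3) built from $V$ satisfies*
$$
\mathbb E\,\mathcal E(\tilde F)\le2\Delta^2+\frac{3N}{n_1+1}.
$$

*Proof.* Let $(X_0,Y_0)$ be a further independent observation. By exchangeability,
$$
(n_1+1)\,\mathbb E\,\mathcal E(\tilde F)=\mathbb E\sum_{i=0}^{n_1}\Big\|\sum_{j\ne i}\Pi_{ij}\Phi(Y_j)-F(X_i)\Big\|^2 .
$$
Condition on the covariates, and put $\mathbf F=(F(X_i))_i$. Since $\|\Phi(Y)\|\le1$, the total variance is at most $\sum_{i,j}\Pi_{ij}^2\le N$. The $i$th bias is $(\Pi\mathbf F-\mathbf F)_i-\Pi_{ii}F(X_i)$. The squared biases therefore sum to at most $2(n_1+1)\Delta^2+2N$. $\square$

**Lemma S.3.** *Let $G_1,\dots,G_M$ be fixed measurable maps from $\Omega$ to the unit ball of $\mathbb H$. Let $\hat G$ minimize $\sum_{i\le n}\|G(X_i)-\Phi(Y_i)\|^2$ among them. Then*
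$$
\mathbb E\,\mathcal E(\hat G)\le3\min_j\mathcal E(G_j)+C\log(2M)/n .
$$

*Proof.* Let $\ell_j=\|G_j(X)-\Phi(Y)\|^2-\|F(X)-\Phi(Y)\|^2$. Then $\mathbb E\ell_j=\mathcal E(G_j)$ and $|\ell_j|\le4\|G_j(X)-F(X)\|\le8$. Hence $\mathbb E\ell_j^2\le16\,\mathcal E(G_j)$.

By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$ all the sample means satisfy
$$
|\bar\ell_j-\mathcal E(G_j)|\le\tfrac12\mathcal E(G_j)+C\{\log(2M)+t\}/n .
$$
Compare $\hat G$ with the best $G_j$, and integrate over $t$. $\square$

Suppose $\beta\ge a\beta_s$. Apply Lemma S.2 to piecewise polynomials of degree $\lfloor\beta\rfloor$ on cubes of side about $\epsilon^{1/\beta}$. The risk is at most $C(\epsilon^2+\epsilon^{-p/\beta}/n)$. Projection onto the set of laws does not increase it, and $\epsilon=n^{-1/(2+p/\beta)}$ gives the claim.

Suppose $\beta<a\beta_s$. Some $s\in\mathcal S$ satisfies $\|F-H\circ s\|_\infty\le\epsilon$. Apply Theorem 2 and Lemma S.2 to this $s$. Then apply Lemma S.3 conditionally on the training part, bounding $\log|\mathcal S|$ by (C). We obtain
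$$
\mathbb E\,\mathcal E(\hat F_{\hat s})\le C\Big(\epsilon^2+\frac{\epsilon^{-\gamma_h-\zeta}+\epsilon^{-\gamma_s}}n\Big).
$$
The stated choice of $\epsilon$ completes the proof. $\square$

## S.5 Proof of the Lower Bound in Theorem 3

Let $X$ be uniform, and let $Y\in\{0,y_0\}$ with $\|y_0\|=1$. If $f(x)$ is the conditional probability of $y_0$, then $F=f\,\Phi(y_0)$ and $\|\Phi(y_0)\|=1$. Projecting an estimate onto $\Phi(y_0)$ reduces the problem to estimating $f$ in $L^2$.

We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. Let $f_1,\dots,f_J:\Omega\to[0,1]$ have disjoint supports, with $\int f_j^2\asymp\sigma$ and $n\epsilon^2\sigma\le C$. Suppose the model contains all the laws with
$$
f=\tfrac12+c\epsilon u_\omega,\qquad u_\omega=\sum_j\omega_jf_j,\qquad\omega\in\{0,1\}^J,
$$
where $c\le1/4$. Neighbouring hypotheses then have bounded Kullback–Leibler divergence, and
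$$
\mathcal R_n\ge c'\epsilon^2J\sigma. \tag{S.3}
$$

We also use a standard interpolation bound. If $t\le1$ and $\|D^lu\|_\infty\le C_lt^{-l}$ for all $l\ge0$, then the $\alpha$-Hölder norm of $u$ is $O(t^{-\alpha})$.

**The cost of the belt.** Let $f_j$ be smooth bumps on a grid of mesh about $t=\epsilon^{1/(\beta\vee a\beta_s)}$ in $\Omega$. Take the belt $(c_0\epsilon^{1/a}u_\omega,0,\dots,0)$. Take the scalar link
$$
\tfrac12+c\epsilon\min\{z_1/(c_0\epsilon^{1/a}),1\}\quad\text{if }\beta_h\le1,\qquad \tfrac12+cz_1/c_0\quad\text{if }\beta_h>1.
$$
Both assumptions hold if we choose $c_0$ small and then $c$ small. Here $\sigma=t^p$ and $J\sigma\asymp1$. So (S.3) gives the lower bound with exponent $p/(\beta\vee a\beta_s)$. This completes the case $\beta\ge a\beta_s$, and gives the exponent $\gamma_s$ otherwise.

**The cost of the link for a linear belt.** Take the belt $(x_1,\dots,x_d)$, and bumps of width about $\epsilon^{1/(\beta\vee\beta_h)}$ in these $d$ variables. Then (S.3) gives the exponent $d/(\beta\vee\beta_h)$. This equals $\gamma_h$ in the first two cases of (2).

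**The cost of the link for a degenerate belt.** It remains to treat $d\ge2$ and $\beta_h<\beta<a\beta_s$. If $\beta_s\le p/d$, then $\gamma_h=d/\beta_h\le\gamma_s$ and nothing more is needed. Assume therefore that $\beta_s>p/d$.

Put $\epsilon=n^{-1/(2+\gamma_h)}$ and define $\delta,\tau,\rho$ by (4). Then $\rho^{p-d}\delta^d=\epsilon^{\gamma_h}$. Both $1/\rho$ and $\rho/\delta$ are positive powers of $n$. The belt below is a finite self-similar construction modelled on Kaufman (1979).

*Step 1: the belt.* Fix a large integer $M$, on which the constants below may depend. Put $\theta=1/(2M)$ and $\lambda=\theta^{\beta_s}$. Divide $\Omega$ into $M^p$ equal cubes. Let $S_i$ be the homothety of ratio $\theta$ that maps $\Omega$ onto the concentric half-size cube inside the $i$th cube. Let $\chi_i:\Omega\to[0,1]$ be smooth, equal to one near $S_i(\Omega)$, and supported in the interior of the $i$th cube.

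Since $d\beta_s>p$, for large $M$ there are $M^p$ maps $W_i(z)=v_i+\lambda z$ that send $[0,1]^d$ to pairwise disjoint subsets of $[0,1]^d$.

Let $\chi:\Omega\to[0,1]$ be smooth, equal to one on $[1/4,3/4]^p$, and supported in the interior of $\Omega$. Extending functions by zero, define
$$
s_0(x)=\chi(x)(x_1,\dots,x_d),\qquad s_{t+1}=\sum_i\{\chi_iv_i+\lambda\,s_t\circ S_i^{-1}\}.
$$
Each $s_t$ takes values in $[0,1]^d$. Choose $L$ with $\theta^L\le\rho<\theta^{L-1}$, so that $L=O(\log n)$.

*Step 2: its Hölder norm.* Unfolding the recursion gives $s_L=\sum_{t=0}^L\psi_t$, where $\|D^l\psi_t\|_\infty\le C_l\theta^{t(\beta_s-l)}$. With $k=\lfloor\beta_s\rfloor$, the derivatives of $s_L$ of order at most $k$ are therefore bounded uniformly in $L$.

If $\beta_s$ is not an integer, then
$$
\|D^ks_L(x)-D^ks_L(y)\|\le C\sum_t\theta^{t(\beta_s-k)}\min\{1,\theta^{-t}\|x-y\|\}\le C\|x-y\|^{\beta_s-k}.
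$$
If $\beta_s=k+1$, note that each $\psi_t$ is locally constant near the supports of all later terms. The derivatives of different terms then have disjoint supports, so $\|D^{k+1}s_L\|_\infty\le C$.

In both cases $s^*=c_0s_L$ belongs to $\mathcal H^{\beta_s}$, with $c_0$ independent of $n$.

*Step 3: its range.* For a word $\mathbf i=(i_1,\dots,i_t)$, put $S_{\mathbf i}=S_{i_1}\circ\dots\circ S_{i_t}$, and define $W_{\mathbf i}$ likewise. If $\mathbf i$ has length $L$, then
$$
s_L=W_{\mathbf i}\circ s_0\circ S_{\mathbf i}^{-1}\quad\text{on }S_{\mathbf i}(\Omega). \tag{S.4}
$$
Call $S_{\mathbf i}(\Omega)$ a *cell* and $W_{\mathbf i}([0,1]^d)$ its *target*. The $M^{pL}$ targets are disjoint.

Suppose $x$ lies in no cell, and let $\mathbf j$ be the longest word, possibly empty, with $x\in S_{\mathbf j}(\Omega)$. Then $s_L(x)$ lies on one of the segments $W_{\mathbf j}([0,v_i])$. Such a segment can meet the target of $\mathbf i$ only if $\mathbf j$ is a prefix of $\mathbf i$. Each target therefore meets at most $LM^p$ of these segments.

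*Step 4: the perturbations.* Put $K=\lceil\rho/\delta\rceil$. In each target, divide $W_{\mathbf i}([1/4,3/4]^d)$ into $K^d$ small cubes. Their side is of order $\lambda^L/K\asymp\tau$. In the interior of each, place a rescaled copy $\varphi_j$ of a fixed smooth bump with values in $[0,1]$.

Discard every small cube whose interior meets a segment from Step 3. In each target this removes at most $CLM^pK$ cubes. This number is $o(K^d)$ because $d\ge2$.

For a remaining cube, $f_j=\varphi_j\circ s_L$ vanishes outside the corresponding cell. The functions $f_j$ have disjoint supports. Since $s_0$ is a coordinate projection on $[1/4,3/4]^p$, formula (S.4) gives
$$
\int f_j^2\ge c\sigma,\qquad\sigma=\theta^{pL}K^{-d}\asymp\epsilon^{\gamma_h}.
$$
Within one cell these integrals sum to at most $\theta^{pL}$. So at most $K^d/4$ of them exceed $4\sigma$, and we discard those as well. For large $n$, the number of remaining functions is $J\ge M^{pL}K^d/2$.

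*Step 5: conclusion.* The $l$th derivatives of $\sum_j\omega_j\varphi_j$ are $O(\tau^{-l})$. Hence, for small $c$, the link
$$
z\mapsto\Big\{\tfrac12+c\epsilon\sum_j\omega_j\varphi_j(z/c_0)\Big\}\Phi(y_0)
$$
belongs to $\mathcal H^{\beta_h}$. This gives Assumption 2.

The function $u_\omega$ is smooth and vanishes outside the cells. By (S.4), its $l$th derivatives in the cells are $O((K/\rho)^l)=O(\delta^{-l})$. This gives Assumption 1.

Since $n\epsilon^2\sigma\asymp1$, the bound (S.3) yields
$$
\mathcal R_n\ge c\epsilon^2(M\theta)^{pL}=c\epsilon^22^{-pL}\ge c\,n^{-2/(2+\gamma_h)}\rho^{\,p\log2/\log(2M)}.
$$
For any $\zeta>0$, the last factor exceeds $n^{-\zeta}$ once $M$ is large enough. All the hypotheses share one belt, so this bound holds even if the belt is known. $\square$

## S.6 Proofs of Corollary 1 and Theorem 4

**Proof of Corollary 1.** Suppose $\beta<a\beta_s$. Then $\gamma_s<p/\beta$, and $\gamma_h<p/\beta$ in the first two cases of (2). In the third case, $\beta<\beta_h\beta_s$ gives
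$$
\Delta:=\frac1\beta-\frac{1/\beta_h-1/\beta}{\beta_s-1}>0,
$$
and $\gamma_h\le p/\beta-(p-d)\Delta$. This proves (i). Part (ii) is immediate from (2).

Under the conditions of (iii), $0<(p-d)/(\beta_s-1)<d$, so $d/\beta<\gamma_h<d/\beta_h$. Moreover, $\gamma_h-\gamma_s=(d-p/\beta_s)\Delta>0$. Together with (i), this proves (iii). $\square$

**Proof of Theorem 4.** Put $\delta=n^{-1/(\beta_g+d+q)}$ and $\tau=\delta^{1\vee\{\beta_g/(2a)\}}$, and fix $\zeta'>0$. Let $\mathcal S$ be a minimal $\tau$-net of the belts. For $\beta_s$ large enough, $\delta^{\beta_s}\le\tau$, and (C) gives $\log|\mathcal S|\le C\delta^{-d}$. Increasing $\beta_s$ if necessary, Proposition S.1 gives at most $C\delta^{-d-\zeta'}$ centres for each $s\in\mathcal S$. Let $O_s$ be their $C\delta$-neighbourhood in $\Omega$.

Partition $s(\Omega)$ into finitely many Borel sets of diameter at most $\tau$. Applying part (a) of the proposition to one preimage point from each set gives a finitely-valued Borel map $\iota_s:s(\Omega)\to O_s$ with
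$$
\|s(\iota_s(z))-z\|\le C\tau .
$$

The set $O_s\times[0,1]^q$ is covered by $C\delta^{-d-q-\zeta'}$ balls of radius $C\delta$. Rounding Taylor coefficients on each ball shows that the admissible generators, restricted to this set, have a $C\delta^{\beta_g}$-net $\mathcal G_s$ with
$$
\log|\mathcal G_s|\le C\delta^{-d-q-\zeta'}\log(2/\delta).
$$
We choose the net among these generators, so its elements take values in the unit ball. Our class consists of the pairs $(s,h)$ with $s\in\mathcal S$ and $h(z,e)=g(\iota_s(z),e)$, where $g\in\mathcal G_s$.

Choose $s$ nearest to $s^*$ and $g$ nearest to $g^*$, and let $G$ be the law map of the resulting pair. For $x'=\iota_s(s(x))$ we have $\|s^*(x')-s^*(x)\|\le C\tau$. By (1) and (5),
$$
\|G(x)-F(x)\|\le\|G(x)-F(x')\|+\|F(x')-F(x)\|\le C\delta^{\beta_g/2}+C\tau^a\le C\delta^{\beta_g/2}.
$$
Lemma S.3 now bounds the risk by
$$
C\{\delta^{\beta_g}+n^{-1}\delta^{-d-q-\zeta'}\log(2/\delta)\}.
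$$
Taking $\zeta'$ small enough proves the theorem. $\square$
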